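# Undecidability of Entailment in Separation Logic with Bounded Heap Lists and One Quantifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory allocators arrange memory in heap lists, where every chunk stores its own size. The separation logic SLAH of Su, Wu and Sighireanu specifies heap lists with an optional bound on the chunk size. Its entailment problem is coNP-complete for quantifier-free consequents. We show that this restriction cannot be lifted. Entailment is undecidable with one existential variable in the consequent and one free variable, even if both formulas consist of heap-list atoms only. We also classify the entailments asserting that a heap list can be cut at some translate of a given pattern of addresses. With constants in binary, their validity is coNEXP-complete, EXPSPACE-complete and undecidable for zero, one and two free variables respectively. Finally, we identify the size bounds that cause undecidability. Suppose that no quantified variable occurs in the value of a points-to atom. Then entailment is decidable if every list in the antecedent has bound 2 or no bound. In contrast, any single constant bound $v\ge3$ makes it undecidable, with five quantified variables.

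## 1 Introduction

*Context.* Verification tools based on separation logic [13] reduce the correctness of a program to entailments between *symbolic heaps* [2]. These are existentially quantified conjunctions of pure constraints and spatial atoms, with no disjunction and no spatial negation. For low-level programs, symbolic heaps must support pointer arithmetic.

Several such logics have a decidable entailment problem with quantifiers in the consequent. For points-to atoms and difference constraints, the problem is $\Pi_2^P$-complete [4]. Array separation logic (ASL) has linear arithmetic and memory blocks. Its entailments translate into $\forall^*\exists^*$ Presburger sentences, provided that no quantified variable occurs in the value of a points-to atom [3]. Decidability under an incomparable condition is proved in [10].

Su, Wu and Sighireanu [15] introduced SLAH, which extends ASL with one inductive predicate. The atom $\mathtt{hls}(x,y;v)$ describes a heap list from $x$ to $y$ whose chunks have sizes between 2 and $v$. They showed that satisfiability is NP-complete and that entailment is coNP-complete for quantifier-free consequents, as in ASL.

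*Motivation.* The syntax of SLAH includes existential quantifiers, and specifications need them to mention a chunk that no program variable points to. The results above suggest that SLAH might also match ASL on quantified consequents.

The undecidability results that we know of do not settle this. Some let the input supply its own inductive definitions [1,7]. Others concern Presburger arithmetic with an uninterpreted unary predicate [6,8,9], or separation logic with Boolean connectives and integer addresses [9,12], and they use the Boolean structure to combine many conditions. We therefore ask: *how much quantification can the consequent of a SLAH entailment contain before decidability is lost?*

*Contribution.* We show that one quantified variable is enough to lose it. Our hard instances are *chain entailments*, in which the antecedent is a concatenation of heap lists from $a$ to $e$ and the consequent is

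$$\exists z\cdot \mathtt{hls}(a,t_1)*\mathtt{hls}(t_1,t_2)*\cdots*\mathtt{hls}(t_k,e).$$

Neither side has a pure constraint, a points-to atom or a block. Theorem 1 gives the following classification, with constants in binary.

| Free variables | Every $t_j$ has the form $z+t$ | One $t_j$ may have the form $2z+t$ |
|---|---|---|
| 0 | coNEXP-complete | coNEXP-complete |
| 1 | EXPSPACE-complete | undecidable |
| 2 or more | undecidable | undecidable |

All lower bounds hold for antecedents with seven atoms, of bounds 2 and 3. One quantified and one free variable is the minimum for undecidability. Without the quantified variable, [15] applies. Without variables in the antecedent, the heap has a fixed finite domain, and the entailment is a Presburger sentence about the contents of its cells.

Theorem 2 determines which size bounds are responsible. Under the condition of [3] on points-to atoms, quantified entailment is decidable exactly when the bounds permitted in the antecedent are among $2$ and $\infty$.

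The main new ingredient is Lemma 2, which merges a disjunction of address patterns into one symbolic heap without further variables. Other ingredients have earlier sources. Encoding computations in a set of integers is the method of [6,8,9], and undecidability from successor and doubling goes back to Robinson [14]. Our decidability proof combines the choice of unmatched cell values from [3] with a shortening of lists in the spirit of [2].

*Organization.* Section 2 gives an example and outlines the proofs. Section 3 defines the logic. Sections 4 and 5 prove Theorems 1 and 2. Two supporting lemmas are proved in the appendix.

## 2 Motivating example and overview

Consider a routine that searches a heap list for the chunk containing an address $a$. To show that this chunk starts fewer than $v$ cells before $a$, a verifier must prove

$$b\le a<e:\mathtt{hls}(b,e;v)\ \models\ \exists z\cdot z\le a<z+v:\mathtt{hls}(b,z)*\mathtt{hls}(z,e).$$

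The spatial part of the consequent says that $z$ is a chunk boundary. The entailment is valid, but it fails if the list in the antecedent is unbounded, because that list may be one long chunk.

In general, a countermodel must avoid every arrangement of boundaries that the consequent describes. An unbounded list can do so by having few boundaries. A list of bound 3 must have a boundary among any three consecutive addresses. By forbidding suitable patterns, we force these boundaries to spell out a computation.

The obstacle is that a computation needs many forbidden patterns, whereas the consequent describes only one. We overcome it with lists of bound 2, which we call *rigid*: their boundaries are exactly every second address. We place the list holding the computation between two long rigid lists, and we place the patterns far apart inside one large pattern. As $z$ grows, the patterns pass over the computation one at a time. While one of them is being checked, all the others lie on rigid lists, where they match automatically. Thus the separating conjunction of the patterns behaves like their disjunction.

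## 3 SLAH and chain entailments

All intervals are intervals of integers. We recall the syntax of SLAH from [15]:

$$\begin{aligned}
t&::=x\mid c\mid t+t\\
\Pi&::=\top\mid\bot\mid t=t\mid t\ne t\mid t\le t\mid t<t\mid\Pi\wedge\Pi\\
\Sigma&::=\mathtt{emp}\mid t\mapsto t\mid\mathtt{blk}(t,t)\mid\mathtt{hls}(t,t;t)\mid\mathtt{hls}(t,t;\infty)\mid\Sigma*\Sigma\\
\varphi&::=\exists\vec z\cdot\Pi:\Sigma
\end{aligned}$$

Constants $c\in\mathbb N$ are written in binary, and $\mathtt{hls}(x,y)$ abbreviates $\mathtt{hls}(x,y;\infty)$.

A *stack* $s$ maps variables to $\mathbb N$, and a *heap* $h$ is a finite partial map from $\mathbb N$ to $\mathbb N$. When the stack is fixed, we identify terms with their values. The atom $\mathtt{emp}$ describes the empty heap, and $a\mapsto b$ describes the single cell $a$ with value $b$. The atom $\mathtt{blk}(a,e)$ holds if $a<e$ and $\mathrm{dom}(h)=[a,e)$. The connective $*$ denotes disjoint union.

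The atom $\mathtt{hls}(a,e;v)$ holds if $\mathrm{dom}(h)=[a,e)$ and there is a sequence $a=x_0<\dots<x_k=e$, with $k\ge0$, such that

$$h(x_i)=x_{i+1}-x_i\quad\text{and}\quad 2\le x_{i+1}-x_i\le v\qquad(0\le i<k).$$

The sequence is determined by $h$ and $a$. Its elements are the *boundaries* of the list. The interval $[x_i,x_{i+1})$ is a *chunk*, its first cell is its *header*, and its other cells form its *body*.

A *$v$-partition* of $[a,e]$ is a subset that contains $a$ and $e$ and whose consecutive elements differ by at least 2 and at most $v$. The $v$-partitions are exactly the boundary sets of the models of $\mathtt{hls}(a,e;v)$.

An entailment $\varphi\models\psi$ is *valid* if it has no *countermodel*, that is, no pair $(s,h)$ satisfying $\varphi$ but not $\psi$. As in [15], the free variables of $\psi$ are among those of $\varphi$, and we may take $\varphi$ to be quantifier-free.

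**Definition 1 (Chain entailment).** A chain entailment has the form

$$\mathtt{hls}(a_0,a_1;v_1)*\cdots*\mathtt{hls}(a_{r-1},a_r;v_r)\ \models\ \exists z\cdot\mathtt{hls}(a_0,t_1)*\mathtt{hls}(t_1,t_2)*\cdots*\mathtt{hls}(t_k,a_r),$$

where $v_i\in\{2,3,\dots\}\cup\{\infty\}$ and $z$ does not occur in the terms $a_i$. The terms $t_j$ are called *probes*. Each probe is either *plain*, of the form $z+t$, or *doubled*, of the form $2z+t$, where $z$ does not occur in $t$.

Every model of the antecedent is a heap list from $a_0$ to $a_r$. The following lemma gives the meaning of the consequent on such a list.

**Lemma 1.** *Let $h$ be a heap list from $a$ to $e$. Then $h$ satisfies $\mathtt{hls}(a,t_1)*\mathtt{hls}(t_1,t_2)*\cdots*\mathtt{hls}(t_k,e)$ iff $t_1\le\dots\le t_k$ and every $t_j$ is a boundary of $h$.*

*Proof.* Cutting a list at boundaries yields lists. Conversely, concatenating the boundary sequences of the atoms gives a boundary sequence of $h$ from $a$ to $e$, and there is only one such sequence. ∎

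An integer linear expression that is nonnegative under every stack has nonnegative coefficients, so we treat it as a term. In Definitions 2 and 3, conditions on terms, such as being even or being at most another term, must hold under every stack.

## 4 Entailment with one quantified variable

**Theorem 1.** *The validity problem for chain entailments is*

1. *coNEXP-complete with no free variable, where hardness needs only plain probes;*
2. *EXPSPACE-complete with one free variable and only plain probes;*
3. *undecidable with two free variables and only plain probes, even for a fixed number of probes;*
4. *undecidable with one free variable and a single doubled probe, the other probes being plain.*

*All four lower bounds hold for antecedents with seven atoms, of bounds $2,3,2,3,2,3,2$.*

Section 4.1 reduces systems of forbidden boundary patterns to chain entailments. Section 4.2 uses such patterns to encode words over any alphabet. Sections 4.3 and 4.4 then encode computations as words.

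### 4.1 Merging tests into one symbolic heap

**Definition 2 (Test system).** A test system consists of an even term $L\ge2$ and tests numbered $0,\dots,m$, where $m\ge2$. Test $i$ consists of an even term $R_i$, its *range*, and a nonempty list of functions $x+b_1,\dots,x+b_r$ of an argument $x$. The *offsets* $b_1\le\dots\le b_r$ are terms. The last function of test 0 may instead be $2x+b_r$. We require that

- every function of test $i$ maps $[0,R_i]$ into $[0,L]$;
- the offsets of test $m$ are odd, and all other offsets are even.

Fix a stack. Test $i$ *fires* on a set $B$ if all its functions send some common even $x\in[0,R_i]$ into $B$. A *solution* is a 3-partition of $[0,L]$ on which no test fires.

In particular, all ranges and offsets are at most $L$.

**Lemma 2 (Merging).** *From a test system one can construct in polynomial time a chain entailment with the same free variables such that, under every stack, the entailment has a countermodel iff the system has a solution. The antecedent has seven atoms, of bounds $2,3,2,3,2,3,2$. The only doubled probe, if any, comes from the function $2x+b_r$.*

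*Proof.* Put $U=L+2$, $A=2mU$ and $E=9A+R_m-R_0$. These terms are even, and $A\ge4U$. The antecedent is

$$\begin{aligned}
\varphi\triangleq{}&\mathtt{hls}(1,A-3;2)*\mathtt{hls}(A-3,A;3)*\mathtt{hls}(A,2A;2)\\
&*\underbrace{\mathtt{hls}(2A,2A+L;3)}_{\text{data list}}*\ \mathtt{hls}(2A+L,7A;2)\\
&*\underbrace{\mathtt{hls}(7A,7A+U+2;3)}_{\text{guard list}}*\ \mathtt{hls}(7A+U+2,E;2).
\end{aligned}$$

The four rigid lists have even nonnegative lengths, and the second atom is a single chunk. The data and guard lists may carry arbitrary 3-partitions. Outside the interiors of these two lists, every model has the same boundaries:

$$\text{the odd addresses in }[1,A-3],\quad\text{the even addresses in }[A,2A]\cup[2A+L,7A]\cup[7A+U+2,E].\tag{1}$$

*Test probes.* Let $T_i=2iU$ for $i<m$, and let $T_m=4mU=2A$. The *window* of test $i$ is $W_i=[T_i,T_i+R_i]$. Put $Z=T_m+R_m$. Each function $\pi$ of test $i$ contributes the probe

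$$2A+\pi(z-T_i).$$

This is $z+(2A-T_i+b)$ if $\pi(x)=x+b$. It is $2z+2A+b$ if $\pi(x)=2x+b$, since $T_0=0$.

*Guard probes.* These will exclude the values of $z$ between the windows. For $0\le\kappa<4m$, let

$$\sigma_\kappa=\begin{cases}\kappa U+R_i&\text{if }\kappa U=T_i\text{ for some }i,\\ \kappa U-2&\text{otherwise,}\end{cases}
\qquad\quad y_\kappa=z+7A-\sigma_\kappa .$$

The $\sigma_\kappa$ are even. They are nondecreasing and less than $2A$, because $\kappa U-2\le\sigma_\kappa\le(\kappa+1)U-2$.

The consequent is the chain from $1$ to $E$ with the following probes. First come the probes of tests $m,m-1,\dots,0$, each test keeping its own order. Then come $y_{4m-1},\dots,y_0$.

*Claim 1. For $z\le Z$, the probes are nondecreasing and lie in $[1,E]$, the test probes are at most $7A$, and the guard probes are at least $5A$. For $z>Z$, we have $y_0>E$.*

The plain probes of test $i$ lie in $[z+2A-T_i,\ z+2A-T_i+L]$, and $T_{i+1}-T_i\ge2U>L$. A doubled probe is at least as large as the other probes of test 0. So the test probes are in order. The first one is $z+b$ with $b$ odd, hence is at least 1. For $z\le Z\le2A+L$, every test probe is at most

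$$2z+2A+L\le\min(z+4A+2L,\ 6A+3L)\le\min(z+5A,\ 7A).$$

The guard probes are in order and are at least $z+5A$. Finally, $y_0=z+7A-R_0$ is at most $E$ iff $z\le Z$.

*Claim 2. A value $z\le Z$ lies in a window iff no guard probe is strictly inside the guard list.*

The probe $y_\kappa$ is strictly inside iff $\sigma_\kappa<z<\sigma_\kappa+U+2$. Call this set of values $J_\kappa$.

If no window starts at $\kappa U$, then $J_\kappa=[\kappa U-1,(\kappa+1)U)$. This misses all windows, since a window starting at $\kappa'U$ ends by $(\kappa'+1)U-2$.

If $\kappa U=T_i$, then $J_\kappa$ starts immediately after $W_i$ and covers the rest of $[\kappa U,(\kappa+1)U)$. It ends before $(\kappa+2)U\le T_{i+1}$.

So the sets $J_\kappa$ miss the windows and cover all other values in $[0,4mU)$. The remaining values $[4mU,Z]$ form $W_m$.

*Claim 3. Let $z=T_j+x$, where $x\in[0,R_j]$ is even. Then every probe not belonging to test $j$ is one of the addresses (1).*

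The guard probes are even, so Claims 1 and 2 settle their case. For a probe of test $i\ne j$ there are three cases.

- If $i<j$, it is even and lies between $2A+T_j-T_i\ge2A+L$ and $7A$.
- If $j<i<m$, it is even and equals $2A-(T_i-T_j)+x+b$. It is at least $2A-T_i\ge A$ and at most $2A-2U+2L\le2A$.
- If $j<i=m$, it is odd and equals $z+b\le T_{m-1}+2L=A-4$.

We can now prove the equivalence. In a model of $\varphi$, let $B$ be the boundary set of the data list, shifted down by $2A$. Let $z=T_j+x$ be as in Claim 3. By Lemma 1 and Claims 1 and 3,

$$z\text{ is a witness for the consequent}\iff\text{all functions of test }j\text{ send }x\text{ into }B.\tag{2}$$

Hence, in a countermodel, $B$ is a solution.

Conversely, let $B$ be a solution. Use it for the data list, and give the guard list the chunk sizes $3,2,\dots,2,3$. This is possible because $U+2\ge6$ is even, and it makes all interior boundaries of the guard list odd.

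Suppose that some $z$ is a witness. Then $z\le Z$, and all guard probes are boundaries. Since $y_0-y_{4m-1}\ge(4m-2)U\ge U+2$, one of these two probes is not strictly inside the guard list. That probe is at least $5A$, so it is even by (1). Thus $z$ is even, and so are all guard probes. None of them can then be strictly inside the guard list. By Claim 2, $z$ lies in a window, and by (2) a test fires on $B$. This is a contradiction, so the heap is a countermodel. ∎

### 4.2 From colourings to tests

**Definition 3 (Colouring system).** A colouring system consists of colours $1,\dots,q$, a term $\ell\ge2$, and finitely many rules of the following kinds, which constrain a function $f:[0,\ell)\to[1,q]$.

- A *shift rule* has terms $N$ and $b_1<\dots<b_r$ with $N+b_r<\ell$, and colours $c_1,\dots,c_r$. It is violated if some $u\in[0,N]$ has $f(u+b_i)=c_i$ for all $i$.
- A *doubling rule* has a term $N$, a constant $d\ge1$ with $2N+d<\ell$, and colours $\alpha,\beta$. It is violated if some $u\in[0,N]$ has $f(u)=\alpha$ and $f(2u+d)=\beta$.

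There is at most one doubling rule. Under a given stack, a *solution* is a function $f$ that violates no rule.

**Lemma 3.** *From a colouring system one can construct in polynomial time a test system with the same free variables such that, under every stack, one has a solution iff the other does. A function $2x+b$ is used only if there is a doubling rule.*

The proof is in Appendix A. It encodes colours by the distances between consecutive even boundaries. The one test with odd offsets forces even boundaries to occur often enough.

### 4.3 Plain probes

The upper bounds in Theorem 1 are given by the next lemma, proved in Appendix B.

**Lemma 4.** *Validity of chain entailments is in coNEXP if there is no free variable. It is in EXPSPACE if there is one free variable and all probes are plain.*

*Proof of Theorem 1(1)–(3).* For the lower bounds we use the standard tableau of a deterministic Turing machine $M$ with a one-way infinite tape. The colours are the tape symbols, the pairs of a state and a symbol, and a separator $\#$.

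Let $\Delta(c,c',c'')$ be the next content of a cell that holds $c'$ and has neighbours $c$ and $c''$. We let $\#$ stay unchanged, and we let a head that moves onto $\#$ disappear. We may assume that $M$ accepts by producing a fixed state–symbol pair $\omega$ in its first cell and keeping it forever.

Given terms $w\ge2$ and $\ell\ge w+2$, we impose three conditions:

- positions $0,\dots,w$ hold $\#$, an initial configuration of width $w-1$, and $\#$;
- $f(u+w+1)=\Delta(f(u),f(u+1),f(u+2))$ for $0\le u\le\ell-w-2$;
- $f(\ell-1)=\omega$.

The second condition is a set of shift rules with offsets $0,1,2,w+1$. The others restrict the colours on intervals. This takes one shift rule with $r=1$ for each interval and each excluded colour, whatever the length of the interval.

Under the first two conditions, positions $tw+1,\dots,tw+w-1$ hold the configuration at time $t$, as long as the head has stayed within the first $w-1$ cells. If it leaves them, no state appears later. So a solution exists only if $M$ accepts. Conversely, if $M$ accepts within $t\ge1$ steps and $w-1$ cells, then there is a solution with $\ell=tw+2$.

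For (1), take a language in NEXP and let $M$ be an exponential-time verifier for it. The initial configuration holds the input, then an exponentially long certificate whose cells may be 0 or 1, then blanks. Take $w$ and $t$ to be sufficiently large constants of polynomial bit length, and put $\ell=tw+2$.

For (2), let $M$ decide an EXPSPACE-complete language. Take $w$ to be a sufficiently large constant of polynomial bit length, and put $\ell=w+2+n$ with $n$ free. Recall that EXPSPACE is closed under complement.

For (3), fix a machine $M$ that accepts an undecidable set of words $1^e$ with $e\ge2$. Put $w=e+2+n_1$ and $\ell=w+2+n_2$ with $n_1,n_2$ free. The number of rules does not depend on $e$, so the number of probes does not either.

In each case, the input is accepted iff the system has a solution under some stack. By Lemmas 3 and 2, this holds iff the resulting chain entailment is invalid. ∎

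### 4.4 One doubled probe

The tableau uses one variable for its width and another for its length. To save a variable, we let the configurations grow along the word.

A *queue machine* has a finite set $P$ of states and a finite alphabet $\Gamma$. It starts in a state $p_0$ with one symbol $g_0$ in its queue. At each step it removes the front symbol and, deterministically, changes state and appends one or two symbols. These are the clockwise Turing machines of Neary and Woods, who show that they simulate all deterministic one-tape Turing machines [11].

Fresh states can write any initial queue, and halting can be replaced by looping in a state $p_H\ne p_0$. It is therefore undecidable whether a queue machine enters $p_H$, even if its transition function is total and it never re-enters $p_0$.

Add a padding symbol $\square$. Write the transitions as $\theta(p,g)=(p',g',g'')$, where $g''=\square$ if only one symbol is appended, and put $\theta(p,\square)=(p,\square,\square)$. Starting from $p_0$ and $g_0$, define two infinite sequences by

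$$(p_{j+1},\,g_{2j+1},\,g_{2j+2})=\theta(p_j,g_j)\qquad(j\ge0).\tag{3}$$

**Lemma 5.** *The machine enters $p_H$ iff $p_j=p_H$ for some $j\ge1$.*

*Proof.* Let $C_j$ consist of the state $p_j$ and the word $g_j\cdots g_{2j}$ with the padding deleted. Then $C_0$ is the initial configuration. If $g_j=\square$, then $C_{j+1}=C_j$. Otherwise $C_{j+1}$ is the successor of $C_j$. The queue is never empty, so the second case occurs infinitely often. ∎

*Proof of Theorem 1(4).* Identify $\Gamma\cup\{\square\}$ with $[0,\gamma)$ and put $d=4\gamma$. The colours are the *labels* $(p,g)\in P\times[0,\gamma)$, two colours $\alpha$ and $\beta$, and a blank.

For a label $(p,g)$ with $\theta(p,g)=(p',g',g'')$, its *code* is the word with positions $0,\dots,d-1$ that holds

- $(p,g)$ at position 0;
- $\alpha$ at positions $2g'+1$ and $2\gamma+2g''+1$;
- $\beta$ at position $4c+2$ for every symbol $c\ne g$;
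- the blank elsewhere.

Let $\ell=2n+d+1$ with $n$ free. We impose the following conditions.

(a) $f(0)=(p_0,g_0)$, and $f(\ell-1)$ is a label with state $p_H$.

(b) If $f(u)$ is a label $(p,g)$, then its code starts at $u$, and $f(u+d)$ is a label with state $p'$. This is required only at positions below $\ell$.

(c) No $u\in[0,n]$ has $f(u)=\alpha$ and $f(2u+d)=\beta$.

Conditions (a) and (b) are sets of shift rules with $r\le2$, and (c) is a doubling rule. For each symbol $c$, the map $u\mapsto2u+d$ sends

$$dj+2c+1\ \text{ to }\ d(2j+1)+4c+2,\qquad dj+2\gamma+2c+1\ \text{ to }\ d(2j+2)+4c+2.\tag{4}$$

Suppose that $p_J=p_H$ with $J\ge1$. Take $n=d(J-1)/2$, so that $\ell-1=dJ$. Let $f$ be the prefix of length $\ell$ of the concatenated codes of $(p_0,g_0),(p_1,g_1),\dots$. Conditions (a) and (b) hold. By (3) and (4), every $\alpha$ is sent to position $4g_j+2$ of the code of some $(p_j,g_j)$. That position is blank, so (c) holds.

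Conversely, let $f$ be a solution for some $n$. By (a) and (b), it is a prefix of a concatenation of codes, and $\ell-1=dJ$ for some $J\ge1$. We show by induction that $f(dj)=(p_j,g_j)$ for $j<J$. For $j=0$ this is (a). For $j\ge1$, the state is correct by (b).

For the symbol, the code with index $\lfloor(j-1)/2\rfloor$ is correct by induction. By (4), it has $\alpha$ at a position $u$ with $2u+d=dj+4g_j+2$. This number is less than $\ell$, so $u\le n$. By (c), position $dj+4g_j+2$ does not hold $\beta$. Hence the symbol of $f(dj)$ is $g_j$.

Now (b) shows that $f(dJ)$ has state $p_J$, and (a) gives $p_J=p_H$. By Lemmas 5, 3 and 2, the machine enters $p_H$ iff the resulting chain entailment is invalid. ∎

## 5 Entailment with restricted size bounds

A consequent is *admissible* if no quantified variable occurs in the value $t'$ of a points-to atom $t\mapsto t'$. This is the condition used for ASL in [3]. It puts no limit on the number of quantified variables or on the bounds in the consequent.

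**Theorem 2.** *Let $S\subseteq\{2,3,\dots\}\cup\{\infty\}$. Consider the SLAH entailments with an admissible consequent in which every list of the antecedent has its bound in $S$.*

1. *If $S\subseteq\{2,\infty\}$, validity reduces in polynomial time to the truth of a $\forall^*\exists^*$ Presburger sentence, and is therefore decidable.*
2. *Otherwise validity is undecidable. For every constant $v\ge3$, this already holds with one free variable, an antecedent consisting of one list atom of bound $v$, and a consequent with five quantified variables whose spatial part is five list atoms.*

### 5.1 The bounds 2 and ∞

Let $\varphi\models\psi$ be as in part (1), and let $\nu$ be the number of points-to atoms in $\psi$. Since $\psi$ is admissible, the stack determines the set $V$ of their values, and $|V|\le\nu$.

In a model of $\varphi$, a cell is *idle* if it belongs to a block of $\varphi$ or to a chunk body in a list of $\varphi$. The model is *reduced* if

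- every unbounded list of $\varphi$ has at most $\nu+1$ chunks;
- every idle cell holds a value outside $V$ that exceeds $|\mathrm{dom}(h)|$.

**Lemma 6.** *If $\varphi\models\psi$ has a countermodel, then it has a reduced countermodel.*

*Proof.* We use two operations that turn a heap $h$ into a heap $h'$ with the same domain. Both preserve $\varphi$. For each, we show that a witness for $\psi$ in $h'$ is also a witness in $h$, with the same division of the domain among the atoms. Pure constraints and blocks are unaffected.

The first operation applies to an unbounded list with at least $\nu+2$ chunks. The total sizes of its first $2,3,\dots,\nu+2$ chunks are $\nu+1$ distinct numbers, so one of them is outside $V$. Write that number in the first header, which merges those chunks. No points-to atom of $\psi$ matches the changed cell. If a list of $\psi$ uses the cell as a header in $h'$, then in $h$ the same chunk is a sequence of smaller chunks, each of size at least 2. So that list atom also holds in $h$.

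The second operation overwrites all idle cells with one value outside $V$ that exceeds $|\mathrm{dom}(h)|$. Such a cell neither matches a points-to atom of $\psi$ nor serves as a header of a list of $\psi$.

Apply the first operation as long as possible, and then the second. ∎

*Proof of Theorem 2(1).* Apart from the idle values, a reduced model is described by the stack and by cut points $c_0\le\dots\le c_{\nu+1}$ for each unbounded list. Here $c_0$ and $c_{\nu+1}$ are the ends of the list, and $c_{i+1}-c_i\ne1$.

Such data describe a model of $\varphi$ iff the pure part holds, the atoms occupy well-formed disjoint intervals, and the rigid lists have even length. Let $\mathrm{Mod}$ be an existential Presburger formula expressing these conditions.

The *named cells* are the points-to cells of $\varphi$ and the cut points $c_i$ with $c_i<c_{i+1}$. Their values are linear expressions in the data. Every other non-idle cell is a header of a rigid list and holds 2. Given values $\vec z$ for its quantified variables, $\psi$ holds in the model iff the following conditions hold.

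- Its pure part holds, and its atoms occupy well-formed disjoint intervals whose union is $\mathrm{dom}(h)$. This is quantifier-free, since two finite unions of half-open intervals are equal iff they agree at all endpoints.
- Each of its points-to atoms matches a named cell or a header of a rigid list.
- For each of its atoms $\mathtt{hls}(x,y;v)$, a sequence of *moves* leads from $x$ to $y$. A move goes from a named cell $u$ with value $\delta\in[2,v]$ to $u+\delta$. If $v\ge2$, a move may also go from a boundary of a rigid list to a later boundary of the same list.

Addresses increase along moves, and successive moves in one rigid list can be combined. So the number of moves can be bounded by the number of named cells and rigid lists. The three conditions thus form an existential Presburger formula $\mathrm{Sat}$ of polynomial size. By Lemma 6, the entailment is valid iff the universal closure of $\mathrm{Mod}\rightarrow\exists\vec z\cdot\mathrm{Sat}$ is true. ∎

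### 5.2 A finite bound greater than 2

Rigid lists are no longer available. Instead, four bounded variables will select the pattern to be checked.

*Proof of Theorem 2(2).* Fix $v\ge3$ and put $D=2v-1$. An address is *good* if it is congruent to $0$, $v-1$ or $v$ modulo $D$.

Consider a $v$-partition with only good elements. The element after $Di$ is $Di+v-1$ or $Di+v$. The element after either of these is $D(i+1)$, because steps of size 1 or of size at least $2v-2$ are excluded. We read $Di+v$ as "bit $i$ is true" and $Di+v-1$ as "bit $i$ is false". Both values of a bit are thus shown by the presence of a boundary.

Take a queue machine as in Section 4.4, and group the bits into *records*. A record has one bit for each state, with $p_0$ first, then one bit for each symbol of $\Gamma\cup\{\square\}$, and finally a bit $\mathit{end}$. Record $j$ occupies $[Kj,K(j+1))$, where $K=D(|P|+\gamma+1)$. It *has* a state, a symbol or $\mathit{end}$ if the corresponding bit is true.

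The antecedent is $\mathtt{hls}(v,e;v)$, where $e=K(2n+3)-(v-1)$ and $n$ is free. Its boundary sets with only good elements correspond exactly to the contents of records $0,\dots,2n+2$ in which the first record has $p_0$ and the last has $\mathit{end}$.

Consider the following conditions for all $j\le n$.

(a) If record $j$ has $p_0$, then it has $g_0$.

(b) If record $j$ has $p$ and $g$, and $\theta(p,g)=(p',g',g'')$, then record $j+1$ has $p'$, record $2j+1$ has $g'$, and record $2j+2$ has $g''$.

(c) If record $j$ has a state other than $p_H$, then record $2j+2$ does not have $\mathit{end}$.

If they hold, then by induction record $j$ has $p_j$ and $g_j$ for all $j\le n$. Condition (c) at $j=n$ then gives $p_n=p_H$. Conversely, if $p_n=p_H$, give each record $j$ exactly $p_j$ and $g_j$, and add $\mathit{end}$ to the last record. All three conditions hold, (a) because $p_0$ is never re-entered.

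It remains to express that some boundary is not good or that some condition fails. For $(i_1,\dots,i_4)\in[0,2K)^4$ and $j\in\mathbb N$, put

$$t_1=Kj+i_1,\quad t_2=Kj+i_2,\quad t_3=Kj+i_3,\quad t_4=K(2j+1)+i_4.$$

The tuple *occurs at $j$* if $t_1\le\dots\le t_4$ and all four addresses are boundaries. This forces $j\le n$, since $t_4\le e$. Let $F$ consist of the following tuples.

First, $F$ contains every tuple with a component that is not good. Such a tuple occurs only if some boundary is not good. Conversely, let $y$ be such a boundary, and note that every record contains a boundary. If $y$ is in record 0, take $j=0$, $t_1=t_2=t_3=y$, and for $t_4$ a boundary in record 1. If $y$ is in record $2j+1$ or $2j+2$, take $t_4=y$ and for $t_1=t_2=t_3$ a boundary in record $j$.

Second, $F$ contains one tuple for each way of violating (a), (c), or one conclusion of (b). A violation specifies one to three bit values in records $j$ and $j+1$, and at most one in records $2j+1$ and $2j+2$. Let $t_1,t_2,t_3$ list the addresses showing the former, in order and with repetition if necessary. Let $t_4$ be the address showing the latter, or $K(2j+2)$ if there is none. The offsets $i_1,\dots,i_4$ do not depend on $j$, and $t_3\le t_4$ for every $j$. When all boundaries are good, the tuple occurs at $j\le n$ exactly when that violation takes place at $j$.

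Membership in $F$ is expressed by a pure formula $\Pi_F$. It requires $i_1,\dots,i_4<2K$ and excludes each tuple outside $F$ by one disequality on the term $i_1+2K\,i_2+(2K)^2i_3+(2K)^3i_4$. By Lemmas 1 and 5, the entailment

$$\mathtt{hls}(v,e;v)\ \models\ \exists j,i_1,\dots,i_4\cdot\Pi_F:\mathtt{hls}(v,t_1)*\mathtt{hls}(t_1,t_2)*\mathtt{hls}(t_2,t_3)*\mathtt{hls}(t_3,t_4)*\mathtt{hls}(t_4,e)$$

is invalid iff the machine enters $p_H$. ∎

## 6 Conclusion

The decidability of SLAH entailment does not extend to consequents with one existential variable, even when the formulas contain only heap lists and have one free variable. For admissible consequents, the cause is the size bound in the antecedent: the bounds 2 and $\infty$ preserve the Presburger translation known for ASL, and every finite bound $v\ge3$ gives undecidability.

Our construction with one quantifier uses rigid lists, while the construction without them uses five quantifiers. We leave open the least number of quantified variables that gives undecidability when the antecedent is a single heap list.

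## A Proof of Lemma 3

Put $K=12q+2$ and $L=K\ell$. For each colour $c$, put $\delta_c=4q+2c$. The numbers $\delta_c$ are called *short*, and the numbers $K-\delta_c$ are called *long*. The short numbers are the even numbers in $(4q,6q]$, and the long ones are the even numbers in $(6q,8q]$.

The even elements of a 3-partition $B$ of $[0,L]$ are its *marks*. They include $0$ and $L$. A *gap* is the distance between consecutive marks. We say that $B$ *encodes* $f:[0,\ell)\to[1,q]$ if its gaps are, in order,

$$\delta_{f(0)},\ K-\delta_{f(0)},\ \dots,\ \delta_{f(\ell-1)},\ K-\delta_{f(\ell-1)}.$$

Every $f$ has an encoding. Indeed, each gap is even and at least 6, so it can be filled with chunks of sizes $3,2,\dots,2,3$, which create no further marks.

*Format tests.* We specify tests by their offsets. Tests (F1)–(F3) have the largest even range permitted by Definition 2. Their offsets are at most $16q\le L$.

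- (F1) The offsets $3,5,\dots,8q-1$. This is the last test of the system, and its range is $L-8q$.
- (F2) The offsets $0,\delta$, for every even $\delta\in[2,4q]$.
- (F3) The offsets $0,\delta,\delta+\delta'$, for all even $\delta,\delta'\in(4q,8q]$, with two exceptions: $\delta$ is short and $\delta'=K-\delta$; or $\delta$ is long and $\delta'$ is short.
- (F4) The single offset $\delta$ with range 0, for every long $\delta$.

We claim that no format test fires on $B$ iff $B$ encodes some $f$.

Suppose that none fires. If the gap after a mark $x$ exceeded $8q$, then $x\le L-8q$, and none of $x+2,x+4,\dots,x+8q$ would be in $B$. Any three consecutive addresses in $[0,L]$ include an element of $B$. So all of $x+3,x+5,\dots,x+8q-1$ would be in $B$, and (F1) would fire.

Together with (F2), this shows that every gap is short or long. By (F4), the first gap is short. By (F3), a short gap $\delta$ can only be followed by $K-\delta$, and a long gap only by a short one. The gaps add up to $K\ell$, so $B$ encodes some $f$.

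Conversely, let $B$ encode $f$. For every even $x\le L-8q$, there is a mark in $[x+2,x+8q]$. One of its two neighbours is among $x+3,x+5,\dots,x+8q-1$, and that neighbour is not in $B$. So (F1) does not fire. Every gap exceeds $4q$, so two distinct marks at distance at most $8q$ are consecutive. Hence (F2)–(F4) do not fire either.

*Tests for the rules.* Let $B$ encode $f$. By the last observation, for even $y$,

$$y\in B\ \text{ and }\ y+\delta_c\in B\iff y=Ku\ \text{ for some }u<\ell\text{ with }f(u)=c.\tag{5}$$

For each shift rule, add the test with range $KN$ and offsets

$$Kb_1,\ Kb_1+\delta_{c_1},\ \dots,\ Kb_r,\ Kb_r+\delta_{c_r}.$$

If there is a doubling rule, add as test 0 the test with range $KN$ and functions

$$x,\qquad x+\delta_\alpha,\qquad 2x+Kd+\delta_\beta.$$

The offsets are even and increasing, and the inequalities in Definition 3 keep all values in $[0,L]$. By (5), each of these tests can fire only at an argument $x=Ku$ with $u\le N$. It fires there iff $f$ violates the rule at $u$.

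The solutions of the test system are therefore exactly the encodings of the solutions of the colouring system. There are $O(q^2)$ format tests and one test per rule, so the construction takes polynomial time. ∎

## B Proof of Lemma 4

*No free variable.* The addresses $a_i$ are at most exponential in the input size. Guess the boundary set of a model of the antecedent, and use Lemma 1 to check that no $z\le a_r$ is a witness. Larger values of $z$ put the probes beyond $a_r$. So invalidity is in NEXP.

*One free variable $n$ and plain probes.* Write the terms as $bn+c$ or $z+bn+c$. Let $I$ exceed every coefficient $b$, and let $C\ge2$ exceed every constant $c$ and every finite bound. We can take $I$ polynomial and $C$ exponential in the input size. The values $n\le C$ are handled one by one as above, in exponential space.

For $n>C$, the terms $bn+c$ are ordered lexicographically by $(b,c)$, independently of $n$. We may assume $a_0\le\dots\le a_r$, since otherwise the antecedent has no model for these $n$. All $a_i$ are less than $In$. A set $B\subseteq[0,In)$ is the boundary set of a countermodel iff every $x<In$ satisfies the following conditions.

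- If $x$ is some $a_i$, then $x\in B$. If $x\notin[a_0,a_r]$, then $x\notin B$.
- The addresses $x$ and $x+1$ are not both in $B$.
- If $x\in B\cap[a_{i-1},a_i)$ and $v_i$ is finite, then $B$ meets $[x+1,x+v_i]$.
- If the probes are in nondecreasing order, then some probe at $z=x$ is outside $B$.

View $B$ as a bit matrix with $I$ rows and $n$ columns, with address $in+j$ in row $i$ and column $j$. For $x$ in column $j$, the position of $x$ relative to the $a_i$ depends only on its row and on $\min(j,C)$. The other addresses in the conditions have the form $x+bn+c$ with $c<C$. Such an address lies in column $(j+c)\bmod n$. Its row exceeds that of $x$ by $b$, or by $b+1$ if $j+c\ge n$.

A nondeterministic machine can therefore guess the columns from left to right, without storing $n$. It keeps the first $C$ columns, the latest $C$ columns, and a column counter that stops at $2C$. It checks column $j$ once column $j+C-1$ has been guessed. After more than $C$ columns it may stop, and it then checks the remaining columns using the first $C$.

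This takes exponential space. By Savitch's theorem [5] and closure under complement, validity is in EXPSPACE. ∎
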